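# Sharp iteration exponents for Mehrotra-type algorithms on linear complementarity problems with symmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible Mehrotra-type algorithms whose second-order term is damped by the square of the predictor step size. The problems are linear complementarity problems of order $n$ with a symmetric positive definite M-matrix, and the wide neighborhood is fixed. With the usual largest step, a tenfold reduction of the gap takes $O((n\log n)^{2/3})$ iterations, and for every $\delta>0$ it can take $\Omega(n^{2/3-\delta})$. With an explicit shorter step along the same direction, and a start in a smaller neighborhood, $O(n^{1/3}\log^{4/3}n)$ iterations suffice. The exponent $1/3$, which Vladu obtained for a recentering method, is optimal for all feasible methods that move in affine subspaces of bounded dimension and keep every product $x_is_i$ below a constant multiple of the initial average. Both lower bounds hold for the tridiagonal matrix of the one-dimensional obstacle problem, with a suitable right-hand side and a start on the central path.

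**Keywords:** interior-point algorithm, linear complementarity problem, Mehrotra-type algorithm, M-matrix, iteration complexity, lower bound.

## 1. Introduction

Many interior point codes are built on the predictor-corrector method of Mehrotra [1]. Salahi, Peng and Terlaky [2] obtained a polynomial variant by adding a safeguard, and Salahi [3] replaced the safeguard by a logarithmic rule for the barrier parameter. Zhou, Zhang and Huang [4] carried this rule over to linear complementarity problems (LCPs) with $P_*(\kappa)$ matrices [5], multiplying the second-order term by the square of the predictor step size. For $\kappa=0$, a fixed neighborhood and a default value of that step size, their bound is $O(n)$ iterations per halving of the gap. The dependence of interior point methods on $\kappa$ has since been improved in [6]. Our subject is the dependence on $n$.

The first test problem in [4] is solved in at most 18 iterations for $n\le1000$. Its matrix $T_n$ has $2$ on the diagonal and $-1$ on the two adjacent diagonals. This is the basic example of a *Stieltjes matrix*, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Such matrices arise in obstacle problems and in diffusion on networks. Special methods exist for these LCPs [7, 8] and for the related scaling problem [9], so one may hope that standard interior point methods are also fast on them. Vladu [10] proved that a logarithmic barrier method which recenters after every step needs only $O(n^{1/3})$ iterations per halving.

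To our knowledge, it was open whether this exponent can be lowered, and nothing better than $O(n)$ was known for the algorithm of [4] on this class. The lower bounds of Todd and Ye [11], Deza et al. [12] and Allamigeon et al. [13] concern specially built linear programs. For obstacle problems, the growth of the iteration count with $n$ has been studied for active set methods [14].

We determine both exponents. For Stieltjes matrices and a fixed neighborhood, the cost of a tenfold reduction of the gap is as follows.

1. The algorithm of [4] needs $O((n\log n)^{2/3})$ iterations, and $O(n^{2/3})$ with its default predictor step size (Theorem 3.1). For $M=T_n$ it can need $\Omega(n^{2/3-\delta})$, for every $\delta>0$ (Theorem 4.2).
2. The same direction with a shorter step needs $O(n^{1/3}\log^{4/3}n)$ iterations, if it starts in a smaller neighborhood (Theorem 3.2).
3. For $M=T_n$, $\Omega(n^{1/3})$ iterations are necessary in the worst case for every feasible method that uses a bounded number of directions per iteration and keeps the products $x_is_i$ below a constant multiple of their initial average along its path (Theorem 4.1). Within this class, the exponent in [10] is therefore optimal.

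In particular, always taking the largest admissible step can cost a factor of almost $n^{1/3}$.

The upper bounds use the energy potential of Vladu [10], which goes back to Mądry [15]. We add estimates that hold throughout the wide neighborhood and account for the corrector. Counting the pieces of a path in a neighborhood is the approach of [12, 13]. Slowly moving contact fronts are familiar from active set methods, and small steps at the boundary of the neighborhood were observed in [2].

Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses their scope.

Products, quotients and inequalities of vectors are componentwise, and logarithms are natural. We write

$$e=(1,\dots,1)^T,\qquad w=xs,\qquad \mu=x^Ts/n,$$
$$X=\operatorname{diag}(x),\qquad S=\operatorname{diag}(s),\qquad W=XS,\qquad D=SX^{-1},$$
$$\mathcal F=\{(x,s)\ge0: s=Mx+q\},\qquad \mathcal F^0=\{(x,s)\in\mathcal F:(x,s)>0\}.$$

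## 2. The algorithm

Let $n\ge2$, let $M\in\mathbb R^{n\times n}$ be a Stieltjes matrix, and let $q\in\mathbb R^n$. The LCP asks for $(x,s)\in\mathcal F$ with $xs=0$. It is a $P_*(0)$ problem. A point of $\mathcal F^0$ with $xs=\mu e$ is called a *center*.

We use one standard fact [16]. If a Stieltjes matrix is written as $K-N$, where $K$ is its diagonal part, then

$$(K-N)^{-1}=\sum_{j\ge0}(K^{-1}N)^jK^{-1}.\tag{1}$$

In particular, its inverse is nonnegative.

Fix $0<\gamma<1/4$. The iterates lie in

$$\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0: xs\ge\gamma\mu e\}.$$

The predictor direction solves

$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs,\tag{2}$$

and $\alpha_a$ is the largest step in $(0,1]$ along it that stays in $\mathcal F$. We then choose any

$$\mu_t\in[\gamma\mu/2,\ \gamma\mu],\qquad \omega\in[0,\alpha_a^2],\tag{3}$$

and compute the corrector direction from

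$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\mu_te-xs-\omega\Delta x^a\Delta s^a.\tag{4}$$

In [4], $\gamma=1/\sigma$ and $\mu_t$ is the smaller root of $\mu/\mu_t+\log(\mu_t/\mu_h)=\sigma$, where $\mu_h$ is the geometric mean of the $w_i$. This root satisfies (3) by [4, Lemma 3.1]. The algorithm of [4] is stated with $\omega=\alpha_a^2$ and analyzed, for $\kappa=0$, with $\omega=\gamma/n$. Lemma 3.2 shows that the second value is also admissible. The choice $\omega=0$ gives an ordinary long-step Newton direction.

Put $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$, and define $w(\alpha)$ and $\mu(\alpha)$ accordingly. The *slack* of index $i$ is

$$\phi_i(\alpha)=w_i(\alpha)-\gamma\mu(\alpha),\qquad \phi_i=\phi_i(0).$$

We consider two step rules. The *greedy rule*, used in [4], is

$$\alpha_c=\max\{\alpha\in(0,1]: (x(\alpha),s(\alpha))\ge0,\ \phi_i(\alpha)\ge0\text{ for all }i\}.\tag{G}$$

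Its endpoint either solves the LCP or lies in $\mathcal N_\infty^-(\gamma)$. The *short rule* is

$$\alpha_c=\frac1{600\,\Lambda_0\max\{\Lambda_0,\|\Delta x/x\|_\infty\}},\qquad \Lambda_0=1+\log\frac{4n}{\gamma}.\tag{S}$$

**Algorithm 1**

**Input:** $\gamma\in(0,1/4)$, a point $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$, an accuracy $\epsilon>0$, and one of the rules (G), (S).

Set $(x,s):=(x^0,s^0)$. While $x^Ts>\epsilon$, repeat the following steps.

1. **Predictor step.** Solve (2) and compute $\alpha_a$.
2. **Corrector step.** Choose $\mu_t$ and $\omega$ as in (3), and solve (4).
3. **Update.** Compute $\alpha_c$ by the given rule and set $(x,s):=(x(\alpha_c),s(\alpha_c))$.

All results on Algorithm 1 allow the choices in (3) to vary arbitrarily between iterations.

## 3. Complexity analysis

At an iterate in $\mathcal N_\infty^-(\gamma)$, define

$$u=-\frac{\Delta x^a}{x},\qquad \pi=\Delta x^a\Delta s^a=wu(e-u),\qquad p=\frac{\Delta x}{x},\qquad v=\frac{\Delta s}{s},$$
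$$\rho=p+v=\frac{\mu_te-w-\omega\pi}{w},\qquad z_i=\max\{0,-p_iv_i\}.$$

We first collect the estimates for a single step.

**Lemma 3.1.** *Let $0<\alpha\le1$.*

(i) *$-\frac54\le\rho_i\le\mu_t/w_i\le1$, and $0\le\Delta x^T\Delta s\le\frac{25}{64}n\mu$.*

(ii) *$(1-\frac54\alpha)\mu\le\mu(\alpha)\le(1-\frac13\alpha)\mu$.*

(iii) *If $\alpha\le1/8$, then*
$$\phi_i(\alpha)\ge\Big(1-\frac54\alpha\Big)\phi_i+\frac{\alpha\gamma\mu}{16}-\alpha^2z_iw_i.\tag{5}$$
*If moreover $\alpha z_i<1/16$, then $\phi_i(\alpha)>0$.*

(iv) *If $\phi_i=0$ and $\phi_i(\alpha)\ge0$, then $\alpha z_i\le3$.*

(v) *If $(x(\alpha),s(\alpha))\ge0$, then $s(\alpha)\le3s$ and*
$$\sqrt{w_i(\alpha)}+3\sqrt{\gamma\mu(\alpha)}\le\sqrt{w_i}+3\sqrt{\gamma\mu}.$$

**Proof.** We have $\pi_i\le w_i/4$. Feasibility of the predictor step gives $(1-\alpha_a)w_i+\alpha_a^2\pi_i\ge0$. Hence $-w_i\le\omega\pi_i\le w_i/4$, which yields the bounds on $\rho_i$. The rest of (i) follows from positive definiteness and $p_iv_i\le\rho_i^2/4$.

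In the same way, the mean $\bar\pi$ of the $\pi_i$ lies in $[0,\mu/4]$. Statement (ii) now follows from $\mu_t\le\mu/4$ and

$$\mu(\alpha)=(1-\alpha)\mu+\alpha(\mu_t-\omega\bar\pi)+\alpha^2\Delta x^T\Delta s/n.$$

Next,

$$\phi_i(\alpha)=(1-\alpha)\phi_i+\alpha\big[(1-\gamma)\mu_t-\omega\pi_i+\gamma\omega\bar\pi\big]+\alpha^2\big[w_ip_iv_i-\gamma\Delta x^T\Delta s/n\big].$$

The first bracket is at least $\frac38\gamma\mu-\frac14w_i=\frac18\gamma\mu-\frac14\phi_i$. The second is at least $-w_iz_i-\frac{25}{64}\gamma\mu$. This gives (5), and substituting $w_i=\phi_i+\gamma\mu$ gives the rest of (iii). If $\phi_i=0$ and $z_i>0$, the brackets are at most $\frac94w_i$ and $-w_iz_i$, which proves (iv).

For (v), note that $\alpha v_i=\alpha\rho_i-\alpha p_i\le2$. The arithmetic-geometric mean inequality gives

$$\sqrt{w_i(\alpha)}\le\sqrt{w_i}\,(1+\alpha\rho_i/2)\le\sqrt{w_i}+\frac\alpha2\sqrt{\gamma\mu}.$$

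Finally, $\sqrt{\mu(\alpha)}\le(1-\alpha/6)\sqrt\mu$ by (ii). □

By (ii), (iii) and continuity, the greedy step satisfies

$$\alpha_c\ge\min\{1/8,\ 1/(16\|z\|_\infty)\}.\tag{6}$$

We now use the sign pattern of $M$. Let

$$Q=(W+XMX)^{-1}W=X^{-1}(M+D)^{-1}S.$$

Then $u=Qe$ and $p=Q\rho$. By (1), $Q$ is nonnegative and has a positive diagonal. Split $\rho=\rho^+-\rho^-$ into its positive and negative parts, and put

$$a=Q\rho^-,\qquad b=Q\rho^+,\qquad A=\|a\|_\infty,$$

so that $p=b-a$. Write $\|y\|_w^2=\sum_iw_iy_i^2$. Positive definiteness of $M$ and the bound $w\ge\gamma\mu e$ give, for $t>0$,

$$\|(tW+XMX)^{-1}Wy\|_w\le\frac{\|y\|_w}t,\qquad \|y\|_\infty\le\frac{\|y\|_w}{\sqrt{\gamma\mu}},\qquad \|e\|_w^2=n\mu.\tag{7}$$

The next lemma shows that the corrector cannot make any $x_i$ increase quickly.

**Lemma 3.2.** *We have $\alpha_a^2\ge\gamma/n$, $0\le a\le\frac54u$ and $0\le b\le\Lambda_0e$. If $\omega\le\gamma/n$, then $b\le e$.*

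**Proof.** Let $U=\max\{1,\|u\|_\infty\}$. Since $u>0$ and $\Delta s^a=s(u-e)$, we have $\alpha_a=1/U$. By (7), both $U$ and $\|Qu\|_\infty$ are at most $\sqrt{n/\gamma}$. The bound on $a$ follows from $\rho^-\le\frac54e$.

Since $\mu_te\le w$, we have $\rho^+\le\omega u^2\le\omega Uu$. Thus $b\le\omega U\,Qu$, which proves the last assertion. In general it gives $b\le Qu/U$.

To bound $Qu$, fix $i$ and put $g(t)=((M+tD)^{-1}s)_i/x_i$ for $t>0$. By (1), $g$ is a sum of nonnegative multiples of products of the functions $1/(M_{jj}+tD_{jj})$. Hence $g$ is log-convex. Also $g(1)=u_i$, $g'(1)=-(Qu)_i$, and $g(1/2)\le2\sqrt{n/\gamma}$ by (7). Therefore

$$(Qu)_i\le2u_i\log\frac{g(1/2)}{g(1)}\le u_i\log\frac{4n}\gamma+2u_i\log\frac1{u_i}\le U\Lambda_0.\qquad\square$$

From now on, $\Lambda=\Lambda_0$. If $\omega\le\gamma/n$ in every iteration, we may take $\Lambda=1$ instead. In both cases $b\le\Lambda e$. Define the *energy* of a point of $\mathcal F^0$ by

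$$E=s^T(M+D)^{-1}s=w^Tu.$$

It satisfies $0\le E\le n\mu$. At a center it is, up to scaling, the potential used in [10].

**Lemma 3.3.** *Suppose that a step of size $\alpha\le1$ ends at a point of $\mathcal F^0$ with energy $E^+$. Then $E^+\le E+56\alpha\Lambda n\mu$. If $\alpha\le1/(8\Lambda)$, then*

$$E^+\le E+56\alpha\Lambda n\mu-\tfrac25\alpha\gamma\mu A^3.$$

**Proof.** If $\alpha>1/(8\Lambda)$, then $E^+\le n\mu\le8\alpha\Lambda n\mu$. So let $\alpha\le1/(8\Lambda)$. Differentiation shows that

$$E=\min_y\Big\{y^TMy+\sum_i\frac{x_i}{s_i}(s-My)_i^2\Big\},$$

with minimizer $y=xu$, for which $s-My=su$. Using this same $y$ at the new point, we get

$$E^+-E\le\sum_iw_i\big[(u_i+\alpha v_i)^2r_i-u_i^2\big],\qquad r_i=\frac{1+\alpha p_i}{1+\alpha v_i}.$$

Since $v_i\ge-\frac54-\Lambda$, Lemma 3.1(v) gives $\frac12\le1+\alpha v_i\le3$. Moreover, $p_i-v_i=2p_i-\rho_i\le4\Lambda-2a_i$. Thus

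$$r_i\le1+8\alpha\Lambda-\tfrac23\alpha a_i\le2.$$

From $|\alpha v_i|\le2$ and $|v_i|\le3\Lambda(1+u_i)$ we obtain

$$(u_i+\alpha v_i)^2\le u_i^2+6\alpha\Lambda(1+u_i)^2.$$

Consequently,

$$E^+-E\le8\alpha\Lambda\|u\|_w^2+12\alpha\Lambda\|e+u\|_w^2-\tfrac23\alpha\sum_iw_ia_iu_i^2.$$

The claim follows from $\|u\|_w^2\le n\mu$, $u\ge\frac45a$ and $w\ge\gamma\mu e$. □

A *phase* is a run of consecutive steps all of whose endpoints lie in $\mathcal N_\infty^-(\gamma)$ and have $\mu\in[\bar\mu/2,\bar\mu]$, for some $\bar\mu>0$. Halving the gap takes one phase and one further step. Put

$$H=\max\{\Lambda,(\Lambda n/\gamma)^{1/3}\}=O\big((\Lambda n/\gamma)^{1/3}\big).$$

**Lemma 3.4.** *The step sizes in a phase sum to at most $3$. The sum of $\alpha A^3$ over those of its steps with $\alpha\le1/(8\Lambda)$ is at most $845H^3$.*

**Proof.** Lemma 3.1(ii) gives $\sum\alpha\le3\log2$. Summing Lemma 3.3 over the phase gives $\frac15\gamma\bar\mu\sum\alpha A^3\le n\bar\mu+168\Lambda n\bar\mu$, where the sum is over the stated steps. □

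In the next two theorems we assume that $\epsilon\le(x^0)^Ts^0/2$.

**Theorem 3.1.** *For every Stieltjes matrix, Algorithm 1 with rule (G) stops after*

$$O\Big(\Big(\frac{\Lambda n}\gamma\Big)^{2/3}\log\frac{(x^0)^Ts^0}\epsilon\Big)$$

*iterations. Here $\Lambda=1$ if $\omega\le\gamma/n$ in every iteration, and $\Lambda=1+\log(4n/\gamma)$ otherwise.*

**Proof.** We have $|p_i|\le\max\{A,\Lambda\}$ and $z_i\le|p_i|(|p_i|+\frac54)$. Hence (6) gives

$$\alpha_c\ge\frac1{36\max\{A,\Lambda\}^2}.$$

A phase has at most $108H^2$ steps with $\alpha_c\ge1/(36H^2)$. Every other step has $\alpha_c\le1/(8\Lambda)$ and $A>H$, and so $\alpha_cA^3\ge H/36$. By Lemma 3.4, a phase has $O(H^2)$ such steps. □

**Theorem 3.2.** *For every Stieltjes matrix and every start in $\mathcal N_\infty^-(2\gamma)$, Algorithm 1 with rule (S) stays in $\mathcal N_\infty^-(\gamma)$. Its number of iterations is*

$$O\Big(\Big(\frac n\gamma\Big)^{1/3}\Big(\log\frac n\gamma\Big)^{4/3}\log\frac{(x^0)^Ts^0}\epsilon\Big).$$

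**Proof.** Take $\Lambda=\Lambda_0$ and $\theta=1/(600\Lambda)$. Each step from a point of the neighborhood has $\alpha|p_i|\le\theta$ and $\alpha|v_i|\le2\theta$. So it preserves positivity, and

$$\alpha^2z_i\le2\theta\alpha|p_i|\le2\theta^2.$$

Put $\psi_i=\min\{1/40,\phi_i/(\gamma\mu)\}$, which equals $1/40$ at the start. We show by induction that $\psi_i\ge1/80$ for all $i$. By (5),

$$\frac{\phi_i(\alpha)}{\gamma\mu}\ge\psi_i+\frac\alpha{32}-2\alpha^2z_i\ge\frac1{80}-4\theta^2>0.$$

Thus the new iterate $(x'',s'')$ is in the neighborhood. Since $\mu$ decreases, its value $\psi_i''$ satisfies

$$\psi_i''\ge\min\{1/40,\ \psi_i+\alpha/32-4\theta\alpha|p_i|\}.\tag{8}$$

Suppose that $\psi_i''<1/40$. Let $(x',s')$ be the last iterate with $\psi_i=1/40$, and let $\tau$ be the sum of the step sizes since then. From $(x'-x'')^T(s'-s'')\ge0$ we get $x_i's_i''\le2n\mu'$. With Lemma 3.1(ii), this gives

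$$\log\frac{x_i'}{x_i''}\le\log\frac{2n\mu'}{\gamma\mu''}\le\Lambda+2\tau.$$

Since $p_i\le\Lambda$, each step has $\log(1+\alpha p_i)\le-\alpha|p_i|+2\alpha\Lambda$. Hence $\sum\alpha|p_i|\le\Lambda(1+4\tau)$ over these steps. Summing (8) yields

$$\psi_i''\ge\frac1{40}+\frac\tau{32}-\frac{1+4\tau}{150}\ge\frac1{80},$$

which completes the induction.

It remains to count the steps in a phase. They satisfy $\theta/\max\{A,\Lambda\}\le\alpha\le1/(8\Lambda)$. At most $3H/\theta$ of them have $A\le H$. The others have $\alpha A^3\ge\theta H^2$, so by Lemma 3.4 there are $O(H/\theta)$ of them. □

## 4. Worst-case examples

In this section $M=T_n$. One may view $x$ as the height of a string above an obstacle and $s$ as the force that holds it up. Our obstacle has $k$ teeth whose tips lie close to a parabola. As the gap decreases, the string has to meet the teeth one at a time.

**Example 4.1.** Let $k\ge4$, $R\ge20$ and $\Gamma\ge5$ be integers such that

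$$h=(25\Gamma Rk)^2\quad\text{satisfies}\quad 2kh\le n.$$

For $1\le j\le k$, call the index $jh$ *tooth $j$*. The other indices below $kh$ are *free*, and those above $kh$ are *loaded*. Define

$$x^0_{jh}=\sqrt h\Big(1+R\frac{j(j-1)}2\Big),\qquad x_i^0=n^4\ \ (i\text{ free}),\qquad x_i^0=\Gamma n\ \ (i\text{ loaded}).$$

Let $s^0=e/x^0$ and $q=s^0-T_nx^0$. Then $(x^0,s^0)$ is the center with $\mu=1$.

We first reduce the problem to the teeth. The diagonal entries of $T_n^{-1}$ are at most $(n+1)/4$, so

$$\|y\|_\infty^2\le\tfrac n2\,y^TT_ny\qquad(y\in\mathbb R^n).\tag{9}$$

For $(x,s)\in\mathcal F$ we have $(x-x^0)^T(s-s^0)\le x^Ts+n$, and hence

$$\|x-x^0\|_\infty^2\le\tfrac n2(x^Ts+n).\tag{10}$$

Put $L=n+1-kh$ and $\lambda=h/L\le1/k$. Let $B$ be the positive definite matrix obtained from $T_k$ by changing its last diagonal entry to $1+\lambda$. Let $e^{(k)}$ be the last unit vector of $\mathbb R^k$, and define

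$$P(g)=\sqrt h\sum_{i>kh}\frac{n+1-i}L\,g_i.$$

Suppose that $T_ny=g$. Take the inner product with the piecewise linear vector that equals $1$ at tooth $j$ and vanishes at the other teeth and at $0$ and $n+1$. Doing this for each $j$ gives

$$B\big(y_{jh}/\sqrt h\big)_{j=1}^k=\big(\sqrt h\,g_{jh}\big)_{j=1}^k+P(g)e^{(k)}+\eta,\qquad \|\eta\|_\infty\le n^{3/2}\max_{i\text{ free}}|g_i|.\tag{11}$$

For a feasible point, set

$$\xi_0=0,\qquad \xi_j=x_{jh}/\sqrt h,\qquad \zeta_j=\sqrt h\,s_{jh}.$$

Its *front* $f$ is the least $j\in\{1,\dots,k-1\}$ with $\zeta_j<R/2$. If there is no such $j$, we put $f=k$.

**Lemma 4.1.** *Let $C\ge1$, $\beta=\sqrt C$ and $R\ge20\beta$. Every $(x,s)\in\mathcal F$ with $xs\le Ce$ has the following properties.*

(i) *$|\xi_{j+1}-2\xi_j+\xi_{j-1}-R+\zeta_j|\le2$ for $1\le j<k$.*

(ii) *If $j<f$, then $\xi_j\le\beta$ and $\zeta_j\le R+4\beta$. If $j\le f-2$, then also $\zeta_j\ge R-4\beta$.*

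(iii) *If $j>f$, then $\xi_j-\xi_{j-1}\ge(j-f)R/3$ and $\zeta_j\le3C/R\le\beta$.*

(iv) *If $x^Ts\le n/10$, then $f=k$.*

**Proof.** Since $C\le R^2\le n$, inequality (10) shows that free indices have $x_i\ge n^4/2$. So they have $s_i\le2C/n^4$. Applying (11) to $y=x-x^0$, we find

$$B\xi=\zeta+(B\xi^0-\zeta^0)+\big(P(s)-P(s^0)\big)e^{(k)}+\eta,\qquad \|\eta\|_\infty\le1.\tag{12}$$

The first $k-1$ entries of $B\xi^0-\zeta^0$ lie in $[-R-1,-R]$, and the last is at most $2Rk$. This proves (i).

If $j<f$, then $\xi_j\le2C/R\le\beta$, and (ii) follows from (i).

If $f<k$, then (i) at $j=f$ gives $\xi_{f+1}-\xi_f\ge R/2-\beta-2\ge R/3$. Whenever $\xi_j\ge R/3$, we have $\zeta_j\le3C/R$. For $j<k$, the second difference in (i) is then at least $R/3$. Induction proves (iii).

Finally, suppose that $x^Ts\le n/10$ and $f<k$. By (iii), $(B\xi)_k>0$ and $\zeta_k\le\beta$. Hence (12) gives $P(s^0)-P(s)\le3Rk$. On the other hand, loaded indices have $x_i\ge(\Gamma-1)n$ by (10), so

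$$P(s)\le\frac{\sqrt h}{10(\Gamma-1)}\le\frac{\sqrt h}{8\Gamma},\qquad P(s^0)=\frac{\sqrt h\,(L-1)}{2\Gamma n}\ge\frac{\sqrt h}{4\Gamma}.$$

The difference is at least $25Rk/8$, a contradiction. □

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $C\ge1$ and integers $m\ge1$, there is a vector $q$ such that the LCP with matrix $T_n$ has a center $(x^0,s^0)$ with $\mu=1$, and the following holds. Suppose that a continuous path in*

$$\{(x,s)\in\mathcal F: xs\le Ce\}$$

*joins $(x^0,s^0)$ to a point with $x^Ts\le n/10$, and consists of $N$ pieces, each contained in an affine subspace of dimension at most $m$. Then*

$$N\ge c\,m^{-5/3}(n/C)^{1/3}.$$

**Proof.** Take $\Gamma=5$, $R=\lceil20m\sqrt C\rceil$ and the largest $k$ with $2kh\le n$. If $k<4$, the claim reduces to $N\ge1$ for small $c$, and we may take $x^0=s^0=e$. Otherwise use Example 4.1. Then $k$ is at least a constant times $(n/(m^2C))^{1/3}$.

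For $j<k$, the value $\zeta_j$ starts at most $1$ and ends at least $R/2$, by Lemma 4.1(iv). For each positive multiple $j<k$ of $3$, choose a point $Z_j$ of the path with $\zeta_j=R/4$. By Lemma 4.1(iii), its front is $j$. Therefore, for two such indices $j$ and $j'$,

$$0\le\zeta_{j+1}(Z_{j'})\le\beta\quad(j'\le j),\qquad |\zeta_{j+1}(Z_{j'})-R|\le4\beta\quad(j'>j).$$

Take any $m+2$ of these indices, $j_1<\dots<j_{m+2}$. Consider the matrix of order $m+1$ whose $(a,b)$ entry is

$$\zeta_{j_b+1}(Z_{j_{a+1}})-\zeta_{j_b+1}(Z_{j_a}).$$

Its diagonal entries are at least $R-5\beta$, and its other entries have modulus at most $8\beta$. It is strictly diagonally dominant, hence nonsingular. So the $m+2$ points are affinely independent.

Each piece therefore contains at most $m+1$ of the points $Z_j$, and $N\ge\lfloor(k-1)/3\rfloor/(m+1)$. □

**Corollary 4.1.** *For $M=T_n$ and suitable $q$, each of the following feasible methods needs $\Omega(n^{1/3})$ iterations to reduce the gap tenfold from the center with $\mu=1$.*

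(i) *Algorithm 1 with arbitrary step sizes in $(0,1]$ that keep the iterates in $\mathcal N_\infty^-(\gamma)$. Here the constant does not depend on $\gamma$.*

(ii) *Any method that takes Newton steps for $xs=\mu_te$, with $0\le\mu_t\le\mu$ and step sizes in $(0,1]$, and whose iterates have $\mu\le1$ and lie in a fixed wide neighborhood.*

(iii) *Any method that passes from center to center with decreasing $\mu$ and changes each $x_i$ by a bounded factor, as in [10].*

(iv) *Any method that follows polynomial arcs of bounded degree, or curves spanned by a bounded number of directions, along which $\mu\le1$ and $xs\le C\mu e$ for a fixed $C$.*

**Proof.** We check the hypothesis of Theorem 4.1. In (i), Lemma 3.1(v) gives $w_i\le(1+3\sqrt\gamma)^2<7$ along all segments.

In (ii), we have $w_i(\alpha)\le w_i(1+\alpha\rho_i/2)^2$ with $\rho_i=\mu_t/w_i-1$. This is at most $w_i$ if $\rho_i\le0$, and at most $\mu_t^2/w_i\le1/\gamma$ otherwise.

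In (iii), if the factor is $K$, then $xs\le K^2e$ on the segments between consecutive centers. Case (iv) is immediate. □

We now show that the greedy rule is much slower. Fix $\gamma$ and an integer $r\ge1$. In Example 4.1 take

$$c_0=10^{-7},\qquad \Gamma=14/c_0,\qquad k=\lceil R^{4r+1/2}\rceil,$$

where $R$ is the largest integer for which $2kh\le n$. In the rest of this section, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\gamma$ and $r$, and $n$ is large in terms of these two numbers. Thus $n\asymp k^3R^2$.

Run Algorithm 1 with rule (G) from $(x^0,s^0)$. As in Corollary 4.1(i), Lemma 4.1 applies with $C=7$. We consider only the iterates before the first one with $f=k$. They satisfy

$$\tfrac1{10}<\mu\le1,\qquad \tfrac\gamma{10}\le w_i\le7,\qquad \|x-x^0\|_\infty\le n.\tag{13}$$

An index $i$ *blocks* a step if $\phi_i(\alpha_c)=0$. By maximality, every greedy step of size at most $1/8$ is blocked by some index.

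The *loss* $\ell_i$ of index $i$ is the sum of $\alpha_c^2z_i$ over the steps taken so far. Suppose that these steps start at iterates satisfying (13) and have size at most $1/8$. Then their sizes sum to at most $8$, by Lemma 3.1(ii). Iterating (5) gives $\phi_i\ge\frac34\exp(-12)-7\ell_i$. Hence

$$\ell_i\le c_0\quad\Longrightarrow\quad\phi_i\ge c_0.\tag{14}$$

**Lemma 4.2.** *At each iterate under consideration there are positive numbers $V_1,\dots,V_k$ such that*

$$p_{jh}=-V_j+O(\sqrt k),\qquad v_{jh}=V_j+O(\sqrt k),\tag{15}$$
$$V_f\asymp\frac{kR\zeta_f}{1+\zeta_f^2}\gtrsim k,\qquad V_j\asymp\frac k{j-f}\quad(j>f),\tag{16}$$
$$V_{f-1}\asymp\frac k{1+\zeta_f^2}\quad(f\ge2),\qquad V_{j-1}\asymp\frac{V_j}{R^2}\quad(2\le j<f).\tag{17}$$

*The front never decreases, and an inequality $\zeta_j\ge1$ persists once it holds. The sizes of the steps taken with a given front sum to $O(1/k)$. Every step is blocked by a tooth.*

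**Proof.** We argue by induction on the iterates. Assume that $\zeta_1\ge1$ and that $\phi_i\ge c_0$ for all loaded $i$. Both hold at the start.

*The free and loaded indices.* By (9), $\|\Delta x\|_\infty$ and $\|\Delta x^a\|_\infty$ are at most $n/2$. So these indices have $|p_i|\le1/\Gamma$, $u_i\le1/\Gamma$, $|v_i|\le2$ and $z_i\le1$.

For loaded $i$ it follows that $\pi_i\ge0$. Thus $\rho_i\le-\phi_i/w_i\le-c_0/7$, and $v_i\le-c_0/14$. Since $s_i\asymp1/n$, we obtain

$$G:=-P(\Delta s)\asymp\sqrt h\asymp kR.$$

*The reduced system.* Let $d_j=\zeta_j/\xi_j\asymp\zeta_j^2$ and $\tilde D=\operatorname{diag}(d)$. Applying (11) to $\Delta x$ gives

$$(B+\tilde D)\Delta\xi=g-Ge^{(k)},\qquad g_j=\zeta_j\rho_{jh}+\eta_j.$$

Here $|\eta_j|\lesssim n^{-5/2}$, while $\zeta_j\gtrsim1/n$ because $\xi_j\le2n$. Hence $|g_j|\lesssim\zeta_j$.

Write $\Delta\xi=y'-Gy$, where $y'=(B+\tilde D)^{-1}g$ and $y=(B+\tilde D)^{-1}e^{(k)}$. Since $B$ is positive definite,

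$$\sum_jw_{jh}(y_j'/\xi_j)^2=\sum_jd_j(y_j')^2\le\sum_jg_j^2/d_j\lesssim k.$$

This proves (15) with $V_j=Gy_j/\xi_j$.

*The size of $\xi$.* For $j<f$, Lemma 4.1 and (13) give $\xi_j\asymp1/R$ and $d_j\asymp R^2$. Next, $\xi_f\lesssim R$. This follows from Lemma 4.1(i) at $j=f-1$ if $f\ge2$, and from $\zeta_1\ge1$ if $f=1$. Thus $1/R\lesssim\zeta_f<R/2$. Parts (i) and (iii) of that lemma now give

$$\xi_{f+a}\asymp Ra^2,\qquad d_{f+a}\asymp R^{-2}a^{-4}\qquad(1\le a\le k-f).$$

*The size of $y$.* With $y_0=0$, the positive vector $y$ satisfies

$$y_{j+1}-2y_j+y_{j-1}=d_jy_j\quad(j<k),\qquad y_k-y_{k-1}+(\lambda+d_k)y_k=1.$$

So $y$ is increasing and convex, and $1+d_j\le y_{j+1}/y_j\le2+d_j$. In particular, $y_{j+1}\asymp R^2y_j$ for $1\le j<f$, and $y_{f-1}\le y_f/2$.

Put $\theta_a=y_{f+a}-y_{f+a-1}$. Then $\theta_1\asymp(1+d_f)y_f$ and $y_{f+a}\le3a\theta_a$. Therefore

$$\theta_a\le\theta_{a+1}\le(1+3ad_{f+a})\theta_a.$$

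Since $\sum_aad_{f+a}=O(1)$, we have $\theta_a\asymp\theta_1$ and $y_{f+a}\asymp a\theta_1$. The equation at $k$, with $\lambda\le1/k$, gives $\theta_1\asymp1$. Hence $y_f\asymp1/(1+\zeta_f^2)$ and $y_{f+a}\asymp a$. This proves (16) and (17).

*The next iterate.* The numbers $V_f$ and, for $f\ge2$, $V_{f-1}$ are $\gtrsim k/R^2\ge\sqrt k\,R^{1/4}$. By (15), $\zeta_f$ and $\zeta_{f-1}$ increase. Lemma 4.1(iii) at the new point then shows that the front does not decrease. If $\zeta_j\ge1$, then $j\le f$, so this inequality persists.

While the front equals $f$, we have $\xi_{f+1}\asymp R$. Each step multiplies $\xi_{f+1}$ by $1+\alpha_cp_{(f+1)h}\ge0$, where $-p_{(f+1)h}\asymp k$. So each of these steps has size $O(1/k)$, and their sizes sum to $O(1/k)$.

Free and loaded indices therefore have loss $O(1/k)$. By (14), they keep slack at least $c_0$ and do not block. This completes the induction. □

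**Theorem 4.2.** *Fix $\gamma\in(0,1/4)$ and $\delta>0$. For all large $n$ there are a vector $q$ and a center of the LCP with matrix $T_n$ from which Algorithm 1 with rule (G) needs $\Omega(n^{2/3-\delta})$ iterations to reduce the gap tenfold. This holds for all choices of $\mu_t$ and $\omega$ in (3).*

**Proof.** We use the instance above. The idea is that every $(r+1)$-st tooth reaches the boundary of the neighborhood and then forces about $kR$ very short steps.

Let $t(1)=1$. For $j\ge2$, let $t(j)$ be the number of the first iterate with $\zeta_j\ge1$. Consider the pairs $(J,J')$ with

$$J\in\{1,\ r+2,\ 2r+3,\dots\},\qquad J'=J+r+1\le k-1.$$

*Stage $J$* consists of the iterates with numbers $t(J)\le t<t(J')$. In this stage, $\zeta_J\ge1>\zeta_{J'}$ and $J\le f\le J'$. We prove by induction that every iterate of stage $J$ satisfies

$$\phi_{Jh}=0,\qquad\text{or}\qquad f=J'\ \text{ and }\ \phi_{J'h}=0.\tag{18}$$

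*The first step.* At the start, $f=1$ and $\zeta_1=1$, so $V_1\asymp kR$. Nonnegativity of $x_h$ forces $\alpha_c\lesssim1/(kR)$. The other teeth have $V_j\lesssim k$, so their loss is $O(R^{-2})$. By (14), tooth $1$ blocks this step. Thus (18) holds at iterate $1$, where $1\le\zeta_1\le3$.

*The step size.* Suppose that (18) has held up to the current iterate, which lies in stage $J$. By (16), (17) and $\zeta_{J'}<1$,

$$V_J\gtrsim kR^{-2r}\ge\sqrt k\,R^{1/4},\qquad\text{and}\qquad V_J\asymp kR^{-2r}\ \text{ if }f=J'.\tag{19}$$

Hence $z_{Jh}\asymp V_J^2$. If $f=J'$, then also $z_{J'h}\gtrsim k^2\gtrsim V_J^2$. In either case of (18), Lemma 3.1(iv) gives

$$\alpha_c\lesssim V_J^{-2}\lesssim\frac1{k\sqrt R}.\tag{20}$$

The same bounds hold for the earlier steps in their respective stages, and the last bound also holds for the first step. Recall from (15) that $z_{jh}\lesssim V_j^2+k$ for every $j$.

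*Teeth $j<J$.* By (16), (17) and $\zeta_J\ge1$, we have $V_j\lesssim V_J/R$. So (19) and (20) give $\alpha_cz_{jh}\lesssim R^{-1/2}$. By Lemma 3.1(iii), tooth $j$ does not block.

*Teeth $j>J$, except in the case $j=f=J'$.* We bound the loss of tooth $j$, including the current step. By (20), the term $k$ contributes $O(R^{-1/2})$. By Lemma 4.2, the term $V_j^2$ contributes, over the steps with front below $j$, at most a constant times

$$\sum_{a\ge1}\frac1{k\sqrt R}\cdot\frac1k\cdot\frac{k^2}{a^2}\lesssim R^{-1/2}.$$

Steps with front at least $j$ occur only if $j<J'$, and they all belong to the current stage. In these steps, (16) and (17) give $V_j/V_J\lesssim R^{2(j-J)}\le R^{2r}$. So $\alpha_cV_j^2\lesssim R^{4r}$ by (20). They involve at most $r+1$ fronts, and therefore their sizes sum to $O(1/k)$. Their contribution is $O(R^{4r}/k)=O(R^{-1/2})$. By (14), tooth $j$ does not block.

*The induction step.* We have shown that the current step is blocked by tooth $J$, or else $f=J'$ and it is blocked by tooth $J'$. This gives (18) if the next iterate is still in stage $J$.

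Otherwise the next iterate has number $t(J')$. By Lemma 3.1(v), the current iterate has $1/3\le\zeta_{J'}<1$. Lemma 4.1(iii) then gives $f=J'$, so $V_{J'}\asymp kR$. Nonnegativity forces $\alpha_c\lesssim1/(kR)$, and (19) yields

$$\alpha_cz_{Jh}\lesssim\frac{k^2R^{-4r}}{kR}\asymp R^{-1/2}.$$

Thus tooth $J$ does not block, and tooth $J'$ does. The next stage begins with $\phi_{J'h}=0$ and $1\le\zeta_{J'}\le3$. This proves (18).

*Counting the steps.* Stage $J$ begins with $\zeta_J\le3$ and does not end before $\zeta_J\ge R/2$. While $\zeta_J\le6$, we have $f=J$ and $V_J\asymp kR$. By (15) and (20), each step then multiplies $\zeta_J$ by $1+O(1/(kR))$. So every stage has $\gtrsim kR$ iterates.

There are $\lfloor(k-2)/(r+1)\rfloor$ stages, and the gap exceeds $n/10$ in all of them. The number of iterations is therefore at least a constant times

$$k^2R\asymp R^{8r+2}\asymp n^{(16r+4)/(24r+7)}.$$

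The exponent tends to $2/3$ as $r\to\infty$. Choosing $r$ in terms of $\delta$ completes the proof. □

Already $r=1$ gives the exponent $20/31$, which exceeds the exponent $1/2$ of the classical short-step method. Theorem 3.2 applies to the same problem and the same start.

## 5. Concluding remarks

On Stieltjes matrices, with a fixed neighborhood, the worst-case exponent of the damped Mehrotra-type algorithm is $2/3$ under the greedy rule and $1/3$ under the short rule. No step rule along these directions achieves a smaller exponent, and both exponents are attained on $T_n$.

The lower bounds concern one tenfold reduction of the gap. We have not shown that they can be multiplied by $\log(1/\epsilon)$. Their constants are large, and the obstacle is rough and depends on $n$. They are thus consistent with the small iteration counts in [4], and they say nothing about a fixed smooth obstacle.

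Lemma 3.1 does not cover Mehrotra's undamped corrector $\omega=1$, which may create large products $x_is_i$. Theorem 4.1 does, however, remain polynomial for $C=n^{1-\delta}$. Consider a feasible method with a bounded number of directions per iteration that achieves every tenfold reduction from a center of a problem with matrix $T_n$ in $n^{o(1)}$ iterations. For every $\delta>0$ and all large $n$, there is an instance on which its path makes a single product exceed $n^{1-\delta}$ times the initial average. Whether the undamped corrector gains speed in this way is an open question.
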